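# A Nested Cutting Plane Method and Tight Lower Bounds for Convex Optimization with Relative Gradient Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth convex minimization and monotone equations in $\mathbb R^d$ when every gradient is corrupted by an adversarial error of relative size $\alpha$. With exact gradients, cutting plane methods reach accuracy $\epsilon$ after $O(d\log(1/\epsilon))$ queries. Existing guarantees for relative errors are instead polynomial in $1/\epsilon$ or in the condition number, and leave open how much precision a logarithmic dependence requires. We answer this question. For $\alpha=\epsilon^\gamma$, the query complexity is
$$\Theta\Big(\big(d\log(1/\epsilon)\big)^{\min\{d,\ \lceil 1/(2\gamma)\rceil\}}\Big),$$
provided that $1/(2\gamma)$ is not an integer and $d$ is at most a small power of $1/\epsilon$. The upper bound is deterministic and covers monotone operators. The lower bound holds for randomized algorithms on strongly convex functions. Consequently, a number of queries polynomial in $d$ and $\log(1/\epsilon)$ suffices if and only if $\alpha\le\epsilon^{\Omega(1)}$. For any fixed $\alpha>0$, polynomially many queries in $1/\epsilon$ are needed already in dimension $O(\log^2(1/\epsilon))$.

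## 1 Introduction

We study how precise gradients must be for convex optimization to remain possible at high accuracy. Let $F$ be the gradient of a smooth convex function on $\mathbb R^d$ or, more generally, a Lipschitz monotone operator, such as the vector field of a monotone game. An algorithm accesses $F$ through the relative error model of Polyak (1987). In each round $t$:

1. The algorithm selects a point $x_t\in\mathbb R^d$.
2. An adversary selects a vector $\tilde F(x_t)$ with $\|\tilde F(x_t)-F(x_t)\|\le\alpha\|F(x_t)\|$.
3. The algorithm observes $\tilde F(x_t)$ and nothing else.

The error vanishes at a solution, so arbitrarily high accuracy is not ruled out. Vasin et al. (2025) ask how the number of queries trades off against $\alpha$. We resolve this question in the regime of cutting plane methods, where the dimension is small compared to $1/\epsilon$. We make the following contributions.

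1. We introduce the *nested cutting plane method*. With $m$ levels, it tolerates errors of order $\epsilon^{1/(2m)}$ and uses $O((d\log(1/\epsilon))^m)$ queries (Theorem 4.1).
2. We prove a matching lower bound for all randomized algorithms (Theorem 4.2). Once $\alpha$ is polynomially larger than $\epsilon^{1/(2m)}$, a further factor $d\log(1/\epsilon)$ is unavoidable in dimension $d>m$.
3. We show that for small errors the exponent stops growing when it reaches $d$ (Theorem 4.3). This completes the characterization stated in the abstract (Theorem 5.1).
4. We identify exactly which error levels permit a complexity polynomial in $d$ and $\log(1/\epsilon)$. No fixed positive level does (Corollary 5.1).

**Practical Relevance.** Relative errors arise when gradients are quantized or are computed by an inner solver, as in bilevel optimization (Vasin et al., 2025). They also arise from robust aggregation in Byzantine distributed learning, where they are adversarial (Gaucher et al., 2026). An error $\alpha=2^{-b}$ corresponds to $b$ reliable bits, measured in norm. Our results say that about half as many bits as one wants in the optimal value are enough to retain the classical complexity. With fewer bits, that complexity is raised to the power $\lceil\log_2(1/\epsilon)/(2b)\rceil$, up to the power $d$.

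**Related Work.** With exact gradients, the center of gravity method (Levin, 1965; Newman, 1965) uses $O(d\log(1/\epsilon))$ queries, which is optimal (Nemirovski and Yudin, 1983). Cutting plane methods are known to tolerate *additive* errors that are small compared to the target accuracy (Grötschel et al., 1988; Kerger et al., 2024).

For relative errors, gradient descent converges for every $\alpha<1$ (Polyak, 1987; Vernimmen and Glineur, 2025). For condition number $\kappa$, the accelerated complexity of order $\sqrt\kappa$ was shown for $\alpha\lesssim\kappa^{-1/2}$ by Kornilov et al. (2023) and Vasin et al. (2025). Gaucher et al. (2026) extend it to $\alpha\lesssim\kappa^{-1/4}$ in our notation. For strongly monotone equations, the extragradient method tolerates $\alpha\lesssim\kappa^{-1/2}$ (Vasin et al., 2025). All these bounds are polynomial in $\kappa$ or $1/\epsilon$. We are not aware of an earlier result that rules out a complexity polynomial in $d$ and $\log(1/\epsilon)$ for any $\alpha<1$.

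Our algorithm uses the observation of Solodov and Svaiter (1999) that an inexact proximal point yields a separating hyperplane. We measure the robustness of this hyperplane by the angular condition that Sachs et al. (2024) use to analyze gradient play. Blanchard et al. (2023) nest cutting plane methods over blocks of coordinates to save memory, and obtain a query bound of the same shape as ours. We nest over regularization scales instead.

One level of our hard instance is a variant of the construction of Nemirovski and Yudin (1983). We break ties by random perturbations as in Braun et al. (2017), and smooth locally as in Guzmán and Nemirovski (2015). Layered instances whose costs multiply also appear in the memory lower bounds of Blanchard (2024). In our setting the algorithm remembers everything, so the instance itself has to make earlier work useless.

**Outline.** Section 2 defines the problem and Section 3 the algorithm. Section 4 states the upper and lower bounds, and Section 5 combines them. All proofs are in the appendices.

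**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm B(x,r)$ for the closed Euclidean ball. A tilde marks an observed value. Superscripts in brackets denote blocks of coordinates.

## 2 Optimization with Relative Errors

### 2.1 Setting

An operator $F:\mathbb R^d\to\mathbb R^d$ is *$\mu$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. It is *monotone* if this holds with $\mu=0$.

**Assumption 2.1.** $F$ is monotone and $1$-Lipschitz, and it has a zero $x^\star$ with $\|x^\star\|\le1$.

**Definition 2.1 (Relative Oracle).** An *$\alpha$-oracle* for $F$ answers a query $x$ with a vector $\tilde F(x)$ such that $\|\tilde F(x)-F(x)\|\le\alpha\|F(x)\|$. The answer may depend on earlier queries.

Let $\epsilon\in(0,1/2]$ and $\alpha\in(0,1)$. We consider two problems under Assumption 2.1.

- In the *equation problem*, an $\epsilon$-solution is a point with $\|F(x)\|\le\epsilon$.
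- In the *minimization problem*, $F=\nabla f$ for a convex $f$, and an $\epsilon$-solution is a point with $f(x)-\min f\le\epsilon$.

**Definition 2.2 (Query Complexity).** $\mathcal N(d,\epsilon,\alpha)$ is the least $N$ for which some randomized algorithm with at most $N$ queries outputs an $\epsilon$-solution with probability at least $1/2$, for every instance and every $\alpha$-oracle.

All our bounds hold for both problems, so we use one symbol for both.

### 2.2 Relation to common existing assumptions

On the unit ball we have $\|F\|\le2$, so a relative error $\alpha$ is an additive error of at most $2\alpha$. This reduction gives no accuracy better than order $\alpha$. To go further, we use that a relative error changes the *direction* of a vector by little.

A vector $g$ satisfies the *angular condition* with parameter $\delta$ at $z$, with respect to a solution $y^\star$, if
$$\langle g,z-y^\star\rangle\ge\delta\|g\|\,\|z-y^\star\|.$$
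Sachs et al. (2024) assume this condition for the players' gradients. We produce it from proximal points, in the inexact sense of Solodov and Svaiter (1999).

**Definition 2.3 (Proximal Point).** A point $y$ is an *$\eta$-proximal point* of $G$ at $x$ if
$$\|G(y)+(y-x)/\eta\|\le\tfrac12\|G(y)\|.$$

If $G=\nabla f$ and the left side vanishes, then $G(y)$ is the gradient at $x$ of the Moreau envelope of $f$.

**Proposition 2.1.**

1. Let $H$ be $\mu$-strongly monotone with zero $y^\star$, and let $y$ be an $\eta$-proximal point of $H$ at $z$. If $\delta=\sqrt{\eta\mu}\le1/6$, then $H(y)$ satisfies the angular condition with parameter $\delta$ at $z$.
2. Under Assumption 2.1, every $\eta$-proximal point of $F$ at $0$ with $\eta\ge2/\epsilon$ is an $\epsilon$-solution.

The proof is in Appendix A.1.

## 3 Nested Cutting Plane Method: Algorithm

**A Naive Algorithm: Cutting along the Observed Gradient.** One could run a cutting plane method as if the answers were exact. However, for a function with condition number $\kappa$, the gradient may satisfy the angular condition only with $\delta$ of order $\kappa^{-1/2}$. A larger error can tilt the cut so that it removes the minimizer.

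We therefore split the condition number into $m$ equal factors. Each level solves a regularized problem by cutting planes, and obtains its cuts from proximal points computed by the level below. Set
$$\delta=\tfrac16\epsilon^{1/(2m)},\qquad \eta_k=\tfrac1{16}\delta^{-2k}\quad(k=0,\dots,m).$$
The method outputs $\mathrm{Prox}_m(F,0)$.

> **Algorithm 1: $\mathrm{Prox}_k(G,x)$**
>
> If $k=0$, query $G$ at $x$ and return $x-\eta_0\tilde G(x)$.
>
> Otherwise, let $H(y)=G(y)+(y-x)/\eta_k$ and do the following until (TC) holds.
>
> 1. Query $H$ at $x$ and set $\Omega=\mathrm B(x,4\eta_k\|\tilde H(x)\|)$.
> 2. Let $z$ be the center of gravity of $\Omega$, and query $H$ at $z$.
> 3. Compute $y=\mathrm{Prox}_{k-1}(H,z)$, and query $H$ at $y$.
> 4. Replace $\Omega$ by $\{w\in\Omega:\langle\tilde H(y),w-z\rangle\le0\}$ and go to step 2.

A query to $H$ at a point $y$ is served by one query to $G$, through $\tilde H(y)=\tilde G(y)+(y-x)/\eta_k$. After *every* such query, including those made inside recursive calls, the algorithm checks the termination criterion
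$$\|\tilde H(y)\|\le\tfrac14\|\tilde G(y)\|.\tag{TC}$$
If it holds, the algorithm abandons its recursive calls and returns $y$. As long as it fails, $H$ is not much smaller than $G$ at the queried points. The recursive calls then still see a small relative error.

## 4 Nested Cutting Plane Method: Complexity and Optimality

**Theorem 4.1 (Upper Bound).** There is an absolute constant $C$ such that the following holds for all $d,m\ge1$. Suppose Assumption 2.1 holds and
$$\alpha\le\frac{\epsilon^{1/(2m)}}{12\cdot6^m}.$$
Then $\mathrm{Prox}_m(F,0)$ returns an $\epsilon$-solution after at most $\big(Cd\,(m+\log(1/\epsilon))\big)^m$ queries.

The proof is in Appendix A.2. It uses centers of gravity only to reduce volume. The ellipsoid method can be used instead, which avoids computing them and replaces $d$ by $d^2$.

The next theorem shows that the multiplicative cost of the levels is inherent.

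**Theorem 4.2 (Lower Bound).** There is an absolute constant $C_0$ such that the following holds. Let $m,n,R$ be positive integers with $mn\le d$ and $nR\ge28$. If
$$\epsilon\le\alpha^{2(m-1)}\,(d\,2^R)^{-C_0m},$$
then
$$\mathcal N(d,\epsilon,\alpha)\ge\frac14\Big(\frac{nR}{7}\Big)^m.$$
This remains true if $F$ is the gradient of an $\epsilon$-strongly convex function.

The proof is in Appendix B. The hard function has $m$ blocks of $n$ variables, and each block carries a search problem that takes order $nR$ queries. The gradient of level $j+1$ is smaller than that of level $j$ by a factor of about $\alpha$. Hence the oracle can omit it until level $j$ is solved.

The solution of level $j$ depends randomly on the later blocks, so every useful move in those blocks forces the algorithm to solve level $j$ again. This dependence is compatible with convexity because later levels have larger function values. Smaller gradients together with larger values require curvatures that fall by about $\alpha^2$ per level. This accounts for the exponent $2(m-1)$.

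### 4.1 Comparison to Nested Bisection

When $d<m$, it is better to nest over dimensions than over scales. Plain nested bisection is unreliable here, because a point where the restriction of $F$ to a hyperplane is relatively small can be far from the zero of that restriction. A penalty that confines the search to a neighborhood of the current box repairs this.

**Theorem 4.3 (Small Dimension).** For every $d$ there are $\bar\alpha_d>0$ and $C_d$ such that, for all $\alpha\le\bar\alpha_d$, a deterministic algorithm finds an $\epsilon$-solution with at most $C_d\log^d(1/\epsilon)$ queries.

The proof is in Appendix A.3.

## 5 Relation to Polynomial Query Complexity

The three bounds combine into our main result.

**Theorem 5.1 (Query Complexity).** Let $\gamma>0$ be such that $1/(2\gamma)$ is not an integer, and let $m=\lceil1/(2\gamma)\rceil$. There are $c,C,\epsilon_0>0$, depending only on $\gamma$, such that for all $\epsilon\le\epsilon_0$ and $1\le d\le\epsilon^{-c}$,
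$$c\,\big(d\log(1/\epsilon)\big)^{\min\{d,m\}}\ \le\ \mathcal N(d,\epsilon,\epsilon^\gamma)\ \le\ C\,\big(d\log(1/\epsilon)\big)^{\min\{d,m\}}.$$

For example, if $d\ge3$, the exponent is $1$ for $\gamma>1/2$, it is $2$ for $1/4<\gamma<1/2$, and it is $3$ for $1/6<\gamma<1/4$. Some restriction on $d$ is necessary, since gradient descent solves the minimization problem with a number of queries that does not depend on $d$.

**Corollary 5.1.**

1. Let $\alpha(\epsilon)$ be any choice of error level. Then $\mathcal N(d,\epsilon,\alpha(\epsilon))$ is bounded by a polynomial in $d$ and $\log(1/\epsilon)$, for all $d$ and all small $\epsilon$, if and only if there is $\gamma>0$ with $\alpha(\epsilon)\le\epsilon^\gamma$ for all small $\epsilon$.
2. For fixed $d$ and $\alpha$, we have $\mathcal N(d,\epsilon,\alpha)=\Omega(\log^d(1/\epsilon))$ as $\epsilon\to0$. This is tight if $\alpha\le\bar\alpha_d$.
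3. There is an absolute constant $c>0$ such that $\mathcal N(d,\epsilon,\alpha)\ge\epsilon^{-c}$ for all small $\epsilon$, $d=\lceil\log_2(1/\epsilon)\rceil^2$ and $\alpha\ge1/d$.

Both statements are proved in Appendix C.

## 6 Discussion and Future Work

**Coordinatewise Errors.** Floating point rounding has a small relative error in each coordinate (Hallak and Levy, 2024). Our upper bounds apply to it. Our lower bound uses errors that are small only in norm, and we do not know whether it extends to this model.

**Function Values.** Our oracle returns no function values. Exact values would change the minimization problem, because finite differences would then recover the gradient to any precision.

**Remaining Cases.** If $1/(2\gamma)=m$ is an integer and $d>m$, our bounds place the exponent between $m$ and $m+1$. We also leave open whether Theorem 4.3 holds for every $\alpha<1$.

## A Upper Bounds: Missing Proofs

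### A.1 Technical Results

*Proof of Proposition 2.1.* For the first part, let $h=H(y)$. Definition 2.3 gives $\langle h,z-y\rangle\ge\eta\|h\|^2/2$ and $\|z-y\|\le3\eta\|h\|/2$. By strong monotonicity and the AM–GM inequality,
$$\langle h,z-y^\star\rangle\ge\frac\eta4\|h\|^2+\Big(\frac\eta4\|h\|^2+\mu\|y-y^\star\|^2\Big)\ge\frac16\|h\|\|z-y\|+\delta\|h\|\|y-y^\star\|.$$
The triangle inequality gives the claim.

For the second part, let $g=F(y)$. Then $\langle g,y\rangle\le-\eta\|g\|^2/2$, so
$$0\le\langle g,y-x^\star\rangle\le\|g\|-\eta\|g\|^2/2.$$
Hence $\|g\|\le2/\eta\le\epsilon$. If $F=\nabla f$, then also $f(y)-f(x^\star)\le\langle g,y-x^\star\rangle\le\epsilon$. ∎

**Lemma A.1 (Residual Test).** Let $0<\sigma\le1/2$ and $\beta\le\sigma/8$. Suppose $\|\tilde g-g\|\le\beta\|g\|$ and $\|\tilde h-h\|\le\beta\|g\|$.

1. If $\|\tilde h\|\le\frac\sigma2\|\tilde g\|$, then $\|h\|\le\sigma\|g\|$.
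2. Otherwise, $\|h\|>\frac\sigma3\|g\|$, and hence $\|\tilde h-h\|\le\frac{3\beta}\sigma\|h\|$.

*Proof.* In the first case, $\|h\|\le(\frac\sigma2(1+\beta)+\beta)\|g\|\le\frac{21}{32}\sigma\|g\|$. In the second case, $\|h\|>(\frac\sigma2(1-\beta)-\beta)\|g\|\ge\frac{11}{32}\sigma\|g\|$. ∎

The criterion (TC) is the case $\sigma=1/2$. Thus, for a $\beta$-oracle for $G$ with $\beta\le1/16$, a point that satisfies (TC) is a proximal point. At every other queried point, the answer for $H$ has relative error at most $6\beta$.

**Lemma A.2 (Stopping Radius).** Let $G$ be monotone with a $\frac1{16}$-oracle, let $\eta\ge1$, and let $H(y)=G(y)+(y-x)/\eta$. Suppose $G$ and $H$ are $2$-Lipschitz. Let $y^\star$ be the zero of $H$ and $g^\star=\|G(y^\star)\|$. Then
$$\|y^\star-x\|=\eta g^\star,\qquad 3\eta g^\star\le4\eta\|\tilde H(x)\|\le13\eta^2g^\star,$$
and (TC) holds at every query $z$ with $\|z-y^\star\|\le g^\star/14$.

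*Proof.* The equality follows from $H(y^\star)=0$. Since $H$ is $(1/\eta)$-strongly monotone and $H(x)=G(x)$, we have $g^\star\le\|G(x)\|$. Since $G$ is $2$-Lipschitz, $\|G(x)\|\le(1+2\eta)g^\star\le3\eta g^\star$. Both inequalities follow, because $\|\tilde H(x)\|$ is within a factor $1\pm\frac1{16}$ of $\|G(x)\|$.

For $z$ as in the statement, $\|H(z)\|\le g^\star/7$ and $\|G(z)\|\ge6g^\star/7$. This excludes the second case of Lemma A.1. ∎

### A.2 Proof of Theorem 4.1

Let $\beta_k=6^{m-k}\alpha$ and $L_k=1+\sum_{j=k+1}^m1/\eta_j$. Then $L_k\le2$ and $\beta_k\le\delta/2\le1/12$ for all $k$, and $\beta_k\le1/72$ for $k\ge1$.

We show by induction on $k$ that, for monotone $L_k$-Lipschitz $G$ with a $\beta_k$-oracle, $\mathrm{Prox}_k(G,x)$ returns an $\eta_k$-proximal point of $G$ at $x$. Let $Q_k$ be its worst-case number of queries.

**Case $k=0$.** Here $Q_0=1$. The output $y$ satisfies $\|G(y)-G(x)\|\le2\eta_0\|\tilde G(x)\|\le\frac{13}{96}\|G(x)\|$. Therefore
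$$\|G(y)+(y-x)/\eta_0\|=\|G(y)-\tilde G(x)\|\le\tfrac{21}{96}\|G(x)\|\le\tfrac12\|G(y)\|.$$

**Case $k\ge1$.** By Lemma A.1, any returned point is correct, so it remains to bound the number of cuts. Use the notation of Lemma A.2. If $g^\star=0$, the first query satisfies (TC), so assume $g^\star>0$.

Until (TC) holds, the answers for $H$ are those of a $\beta_{k-1}$-oracle. The operator $H$ is $L_{k-1}$-Lipschitz, so the induction hypothesis applies to the recursive calls. Consider a completed iteration with center $z$, and let $h=H(y)$. Since $H$ is $(1/\eta_k)$-strongly monotone and $\eta_{k-1}/\eta_k=\delta^2$, Proposition 2.1 gives
$$\langle\tilde h,z-y^\star\rangle\ge(\delta-\beta_{k-1})\|h\|\|z-y^\star\|\ge\frac\delta3\|\tilde h\|\|z-y^\star\|.$$
Since (TC) failed at $y$ and at $z$, we have $\tilde h\ne0$ and $\|z-y^\star\|>g^\star/14$. Thus the cut retains the ball $\mathrm B(y^\star,\delta g^\star/42)$. By Lemma A.2, the initial set $\Omega$ contains this ball and has radius at most $13\eta_k^2g^\star$.

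A halfspace whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Hence at most $3d\ln(546\eta_k^2/\delta)$ iterations are completed, and
$$Q_k\le1+\big(1+3d\ln(546\eta_k^2/\delta)\big)(Q_{k-1}+2).$$

Since $\ln(546\eta_k^2/\delta)=O(m+\log(1/\epsilon))$, the query bound follows. Finally, $\eta_m=36^m/(16\epsilon)\ge2/\epsilon$, so the output is an $\epsilon$-solution by Proposition 2.1. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.3 (Shrinking a Box).** For every $k\ge1$ there are $\alpha_k\in(0,1/2]$ and $C'_k$ such that the following holds. Let $H:\mathbb R^k\to\mathbb R^k$ be $\mu$-strongly monotone and $L$-Lipschitz, with zero $y^\star$ and an $\alpha_k$-oracle. Given an axis-parallel cube of half-width $a$ containing $y^\star$, one can find such a cube of half-width $3a/4$ with at most $C'_k\log^{k-1}(2L/\mu)$ queries.

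*Proof.* For $k=1$, take $\alpha_1=1/2$ and read the sign of $H$ at the center.

For $k\ge2$, let $z$ be the center, and set $r=2\sqrt k\,a$, $\sigma=1/(20\sqrt k)$ and $\alpha_k=\sigma\alpha_{k-1}/32$. Then $\|y^\star-z\|\le r/2$. Define
$$\Phi(y)=6L\big(y-\mathrm{Proj}_{\mathrm B(z,r)}(y)\big),\qquad G=H+\Phi.$$
The operator $G$ is $\mu$-strongly monotone and $7L$-Lipschitz, with zero $y^\star$. Outside $\mathrm B(z,r)$, the vector $\Phi(y)$ is a positive multiple of $y-z$, and $\|y-y^\star\|\le3(\|y-z\|-r/2)$. Hence, for all $y$,
$$\langle G(y),y-y^\star\rangle\ge\langle\Phi(y),y-y^\star\rangle\ge\tfrac13\|\Phi(y)\|\|y-y^\star\|.$$
It follows that $\|\Phi\|\le3\|G\|$ and $\|H\|\le4\|G\|$. So we have a $4\alpha_k$-oracle for $G$.

Fix a coordinate $i$, and let $\Pi$ be the projection that sets this coordinate to zero. On the hyperplane $\{y:y_i=z_i\}$, the operator $\Pi G$ is $\mu$-strongly monotone and $7L$-Lipschitz. Its zero $y^\circ$ satisfies $\|y^\circ-z\|\le\|H(z)\|/\mu\le Lr/\mu$.

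Apply the induction hypothesis to $\Pi G$ repeatedly, until the center $w$ of the current cube is guaranteed to satisfy $\|w-y^\circ\|\le\sigma\mu a/(42L)$, and then query $w$. This takes $O_k(\log(2L/\mu))$ repetitions. After each query, apply the test of Lemma A.1 with $g=G(y)$ and $h=\Pi G(y)$, and stop if it passes. Until then, the relative error for $\Pi G$ is at most $12\alpha_k/\sigma\le\alpha_{k-1}$.

**Case 1: no test passes.** Then $\|G(w)\|\le3\|\Pi G(w)\|/\sigma\le\mu a/2$. Hence $|y_i^\star-z_i|\le\|y^\star-w\|\le a/2$.

**Case 2: the test passes at $y$.** Then $\|\Pi G(y)\|\le\sigma\|G(y)\|$. If $\|y-z\|>2r$, we would have $\|H(y)\|\le\|\Phi(y)\|/2$ and $\Pi\Phi(y)=\Phi(y)\neq0$. This gives $\|\Pi G(y)\|\ge\|G(y)\|/3>0$, a contradiction. So $\|y-y^\star\|\le5r/2$.

If $G(y)\ne0$, then $|G_i(y)|\ge\|G(y)\|/2$, and the sign $s$ of $G_i(y)$ equals the observed sign. From $\langle G(y),y^\star-y\rangle\le0$ we obtain
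$$s(y_i^\star-z_i)\le2\sigma\|y^\star-y\|\le a/2.$$
If $G(y)=0$, then $y=y^\star$ and this inequality holds with either sign.

In both cases we know an interval of length at most $3a/2$ containing $y_i^\star$. We do this for each $i\in[k]$. ∎

To prove the theorem, set $\bar\alpha_d=\alpha_d/12$, $\eta=2/\epsilon$ and $H(y)=F(y)+y/\eta$. Apply Lemma A.3 to $H$ repeatedly, starting from the cube of half-width $4\eta\|\tilde H(0)\|$ around $0$. Query each center, and check (TC) with $G=F$ after every query.

Until (TC) holds, the relative error for $H$ is at most $6\alpha\le\alpha_d$. By Lemma A.2, the first cube contains the zero of $H$, and (TC) holds after $O_d(\log(1/\epsilon))$ repetitions. The point where it holds is an $\epsilon$-solution by Proposition 2.1. ∎

## B Lower Bound: Missing Proofs

We construct a random function, define an oracle for it, and bound the expected progress of any algorithm. The parameters are
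$$T=nR,\qquad \ell=\frac1{8T},\qquad \bar b=d^2nT,\qquad \rho=\frac{64^{-R-1}}{\bar b},\qquad \lambda=\frac\rho n,$$
$$P=C_1d^5T^2,\qquad K=\frac{4P}\rho,\qquad A=\frac{4PK^2}\lambda,\qquad W=\frac{A^2}\alpha,$$
where $C_1\ge32$ is an absolute constant fixed below. Since $A$ is bounded by a fixed power of $d2^R$, we can choose $C_0$ with $A^4<(d2^R)^{C_0}$. The hypothesis of Theorem 4.2 then gives
$$\epsilon<A^{-4}W^{-2(m-1)}.\tag{1}$$

### B.1 The Hard Function

Write $x=(x^{(1)},\dots,x^{(m)},x^{\rm rest})$ with $x^{(j)}\in\mathbb R^n$, and let $y^{(j)}=x^{(j)}/W^j$. The *address* of $x$ at level $j$ is
$$z^{(j)}=\big(K^{i-j}y^{(i)}\big)_{j<i\le m}\in\mathbb R^{n(m-j)}.$$
For each level $j$ we construct an independent random function $\varphi_j(u,z)$, to be evaluated at $(u,z)=(y^{(j)},z^{(j)})$. We suppress $j$ while describing one level.

**Grids.** We use shifted grids as in Chan (1998). For $\tau=0,\dots,d-1$, partition the address space into half-open cubes of side $\ell$, shifted by $\tau\ell/d$ in every coordinate. Each address lies in exactly $d$ cubes, one per grid. At level $m$ the address space is a point, and each grid has one cube. Cubes from different grids are always regarded as distinct.

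For each cube $v$, let $\omega_v$ be a product of one-dimensional $C^2$ bump functions with values in $[0,1]$, such that:

- $\omega_v$ is supported on the points of $v$ at distance at least $\ell/(4d)$ from its boundary;
- $\omega_v=1$ on the points of $v$ at distance at least $\ell/(2d)$ from its boundary;
- its first partial derivatives are $O(d/\ell)$ and its second partial derivatives are $O(d^2/\ell^2)$.

At level $m$ we take $\omega_v=1$. Each coordinate of an address is closer than $\ell/(2d)$ to the faces of at most one grid, and there are fewer than $d$ coordinates. Hence
$$\text{for every address } z \text{ there is a cube } v \text{ with } \omega_v(z)=1.\tag{2}$$

**Random parameters.** A *stage* is a pair $i=(r,k)\in[R]\times[n]$, and $r$ is its *round*. There are $T$ stages. For each cube $v$ and stage $i$, draw independently:

- $\xi_{v,i}$, uniform on $[0,1]$;
- $b_{v,i}\in\{0,1,\dots\}$, geometric with $\Pr(b_{v,i}=c\mid b_{v,i}\ge c)=1/(dn)$.

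Fix a $1$-periodic $C^2$ function $\chi:\mathbb R\to[-1,1]$ that equals $1$ on $[0,\frac14]$ and $-1$ on $[\frac12,\frac34]$. Let $s_r=32^{-r}$, and define
$$\Theta_i(z)=\sum_v\omega_v(z)\,\xi_{v,i},\qquad h_{r,k}(z)=\sum_{q=1}^rs_q\,\chi\big(\Theta_{(q,k)}(z)\big).$$
The vectors $h_r\in\mathbb R^n$, with $h_0=0$, are successive approximations of a hidden target. They satisfy $\|h_q-h_r\|_\infty\le s_r/31$ for $q\ge r$.

The variables $b_{v,i}$ serve to break ties. Let
$$\nu(b)=\frac18-\frac{\min\{b,\bar b\}}{16\,\bar b}\in\Big[\frac1{16},\frac18\Big],\qquad B_{\tau,i}(z)=\sum_{v\text{ in grid }\tau}\omega_v(z)\,\nu(b_{v,i}).$$

**Pieces.** For each stage $i=(r,k)$, grid $\tau$ and sign, define the *piece*
$$p^\pm_{\tau,i}(u,z)=2^{-r}\Big(\pm\big(u_k-h_{r,k}(z)\big)+s_r\big(B_{\tau,i}(z)-\tfrac14\big)\Big).$$
There are $2dT$ pieces. Their first partial derivatives are $O(d^2T)$ and their second partial derivatives are $O(d^4T^2)$. Choose $C_1$ so that $P$ bounds the $\ell_1$ norms of their gradients and the operator norms of their Hessians.

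Let $p$ be the vector of all pieces and $M=\max p$. Using the smoothing of Nesterov (2005), define
$$\varphi(u,z)=\max_{w}\Big\{\langle w,p(u,z)\rangle-\frac\rho4\|w\|^2\Big\},$$
where $w$ ranges over the probability simplex.

**Lemma B.1.** For every realization of the parameters:

1. $M-\rho/4\le\varphi\le M$. Pieces whose value at a point is at most $M-\rho/2$ can be deleted without changing $\nabla\varphi$ at that point.
2. $\|\nabla\varphi\|\le P$, the gradient is $(A/2-1)$-Lipschitz, and $\varphi(u,z)+\frac P2\|z\|^2$ is convex.
3. $\varphi\ge-\frac12$, $\ \varphi(0,z)\le\frac12$, $\ |\varphi(u,z)-\varphi(u,z')|\le1$, and $\varphi(h_R(z),z)\le0$.

*Proof.* The maximizer $w$ is the projection of $2p/\rho$ onto the simplex, and $\nabla\varphi$ is the $w$-weighted average of the gradients of the pieces. We have $w=\frac2\rho(p-t)_+$ for a scalar $t$, and $t\ge M-\rho/2$ because the entries of $w$ are at most $1$. Together with $\|w\|\le1$, this proves the first part and the bound on $\|\nabla\varphi\|$.

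The map $p\mapsto w$ is $(2/\rho)$-Lipschitz, and the Jacobian of $p$ has norm at most $\sqrt{2dT}\,P$. So $\nabla\varphi$ has Lipschitz constant at most $P+4dTP^2/\rho\le A/2-1$. Each piece is a linear function of $u$ plus a function of $z$, and becomes convex after adding $\frac P2\|z\|^2$. Hence $\varphi+\frac P2\|z\|^2$ is a maximum of convex functions.

The first three claims of the last part follow from $|h_{r,k}|\le1/31$ and $0\le B_{\tau,i}\le1/8$. At $u=h_R(z)$, all pieces are negative because $\frac1{31}+\frac18<\frac14$. ∎

Let $\mu=\frac\lambda2A^mW^{-2m}$. The hard function is
$$f(x)=\sum_{j=1}^mA^j\Big(\varphi_j\big(y^{(j)},z^{(j)}\big)+\frac\lambda2\|y^{(j)}\|^2\Big)+\frac\mu2\|x^{\rm rest}\|^2.$$

**Lemma B.2.** For every realization, $f$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz with $L=A^2/W^2$, and its minimizer has norm at most $D=AW^m$. If $\varphi_J(y^{(J)},z^{(J)})\ge47\rho$, then
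$$\|\nabla f(x)\|\ge\lambda(\alpha/A)^J\qquad\text{and}\qquad\Big\|\sum_{j>J}A^j\nabla_x\varphi_j\Big\|\le\alpha\|\nabla f(x)\|.$$
If this holds for $J=m$, then also $f(x)-\min f\ge A^{m-1}$.

*Proof.* By the choice of $A$, for every $i\in[m]$,
$$\sum_{j<i}A^jPK^{2(i-j)}\le A^iP\cdot\frac{2K^2}A=\frac\lambda2A^i.\tag{3}$$

*Convexity.* By (3), $\sum_jA^j\frac P2\|z^{(j)}\|^2$ uses at most half of each term $A^i\frac\lambda2\|y^{(i)}\|^2$. By Lemma B.1, this amount makes $\sum_jA^j\varphi_j$ convex. The remaining half gives curvature $\frac\lambda2A^iW^{-2i}\ge\mu$ in block $i$.

*Smoothness.* The linear map $x\mapsto(y^{(j)},z^{(j)})$ has norm $W^{-j}$, since $K\le W$. So the gradient of the sum over $j$ has Lipschitz constant at most $\sum_j\frac A2(A/W^2)^j\le L$. The term in $x^{\rm rest}$ involves separate coordinates, and $\mu\le L$.

*Minimizer.* We have $f(0)\le A^m$ and $f(x)\ge-A^m+\frac\mu2\|x\|^2$. So the minimizer has squared norm at most $8W^{2m}/\lambda\le D^2$.

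*Gradient.* The function $u\mapsto\varphi_J(u,z^{(J)})+\frac\lambda2\|u\|^2$ is $\lambda$-strongly convex. It is at most $\rho$ at $h_R(z^{(J)})$ and at least $47\rho$ at $y^{(J)}$. Its gradient at $y^{(J)}$ therefore has norm at least $\sqrt{92\lambda\rho}\ge2\lambda$.

Levels $j>J$ do not depend on $y^{(J)}$. Levels $j<J$ contribute at most $\sum_{j<J}A^jPK^{J-j}\le\lambda A^J$ to the gradient in $y^{(J)}$, by (3). Hence
$$\|\nabla f(x)\|\ge\lambda A^JW^{-J}=\lambda(\alpha/A)^J.$$
On the other hand,
$$\sum_{j>J}A^j\|\nabla_x\varphi_j\|\le\sum_{j>J}P(\alpha/A)^j\le2P(\alpha/A)^{J+1}\le\alpha\lambda(\alpha/A)^J.$$

*Function value.* If $J=m$, replace $y^{(m)}$ by the target $h_R$ of level $m$. This lowers the $m$-th summand by at least $46\rho A^m\ge46A^{m-1}$. It raises the other summands by at most $\sum_{j<m}A^j\le2A^{m-1}$. ∎

### B.2 The Oracle

The oracle reveals the random parameters gradually. For each cube $v$, it keeps the set $S_v$ of stages $i$ for which $\xi_{v,i}$ and $b_{v,i}$ have been revealed. For the other stages, it keeps a counter $c_{v,i}$ such that $b_{v,i}\ge c_{v,i}$ is known. Initially $S_v=\varnothing$ and $c_{v,i}=0$.

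**Probes.** A *probe* at $(u,z)$ works as follows. Let $V$ be the set of the $d$ cubes containing $z$. Set $S=\bigcup_{v\in V}S_v$, and reveal $\xi_{v,i},b_{v,i}$ for all $v\in V$ and $i\in S$.

A *candidate of round $r$* is a pair $(v,i)$ with $v\in V$, $\omega_v(z)\ge1/4$ and $i=(r,k)\notin S$. Its *ceiling* is
$$U(v,i)=2^{-r}\Big(|u_k-h_{r-1,k}(z)|+s_r\big(\tfrac34+\omega_v(z)\,\nu(c_{v,i})\big)\Big).$$
The ceiling bounds both pieces of stage $i$ for the grid of $v$ from above.

To *ask* a candidate means to check whether $b_{v,i}=c_{v,i}$. If not, the counter is increased by one. If so, stage $i$ is *closed*: it is added to $S$, and its parameters are revealed for all cubes in $V$. A closing is a *hit* if
$$\chi(\Theta_i(z))=-\operatorname{sign}\big(u_k-h_{r-1,k}(z)\big),$$
where $\operatorname{sign}0=1$. At a hit, one of the pieces equals the ceiling.

The probe has two phases.

1. Take the first round that has a stage outside $S$, and ask a candidate of this round with the largest ceiling. Such a candidate exists by (2). Repeat until there is a hit. If $S$ comes to contain all stages without a hit, the probe ends and is *cleared*.
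2. Suppose the first hit has ceiling $U^\star$ and lies in round $r$. Keep asking those candidates of round $r$ whose ceiling exceeds $U^\star-\rho$, until there are none. The probe then ends and is *blocked*.

At the end, set $S_v=S$ for all $v\in V$. The probe terminates because all $b_{v,i}$ are finite. By induction, whenever $S$ or $S_v$ contains a stage, it contains all stages of earlier rounds. Hence the ceilings that are used, and the pieces with stage in $S$, depend only on revealed parameters.

**Lemma B.3.** Consider a probe at $(u,z)$, and let $\|(u',z')-(u,z)\|_\infty\le1/K$. After the probe, $\nabla\varphi(u',z')$ is determined by the revealed information. If the probe is blocked, then $\varphi(u',z')\ge47\rho$.

*Proof.* Since $1/K<\ell/(4d)$, the point $z'$ lies outside the support of $\omega_v$ for every $v\notin V$. So the pieces with stage in $S$ are known near $(u',z')$. For a cleared probe, these are all the pieces.

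Suppose the probe is blocked in round $r$. We first show that at $(u,z)$, every piece with stage outside $S$ is at most $M-\rho$. Let $M_r$ be the largest piece of round $r$. Then
$$M\ge M_r\ge U^\star\ge\tfrac34\,64^{-r}\ge48\rho.$$

Consider a stage $i\notin S$ of round $r$ and a cube $v\in V$. If $(v,i)$ is a candidate, its pieces are at most $U^\star-\rho$. Otherwise $\omega_v(z)\nu(b_{v,i})\le1/32$. Its pieces are then at most the ceiling of $(v',i)$, where $v'$ is given by (2), and this ceiling is at most $U^\star-\rho$.

Next, $M_r\ge2^{-r}(\|u-h_r\|_\infty-s_r/4)$. So a piece of a round $q>r$ is at most
$$2^{-q}\|u-h_q\|_\infty\le2^{-r-1}\Big(\|u-h_r\|_\infty+\frac{s_r}{31}\Big)\le\frac{M_r}2+64^{-r}\Big(\frac18+\frac1{62}\Big)\le M_r-\rho.$$

Moving to $(u',z')$ changes each piece by at most $P/K=\rho/4$. There, the pieces with stage outside $S$ are still at least $\rho/2$ below the maximum, and the maximum is at least $48\rho-\rho/4$. Both claims follow from Lemma B.1. ∎

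**Answering a query.** For two points $x,x'$, let $\mathrm{dist}_j(x,x')$ be the $\ell_\infty$ distance between their vectors $(y^{(j)},z^{(j)})$. Since $z^{(j)}=K\cdot(y^{(j+1)},z^{(j+1)})$ for $j<m$, we have
$$\|z^{(j)}(x)-z^{(j)}(x')\|_\infty=K\,\mathrm{dist}_{j+1}(x,x').\tag{4}$$

The oracle keeps a list of *representatives* for each level. It processes a query $x$ at levels $j=1,2,\dots$ as follows.

1. If some level-$j$ representative $x'$ has $\mathrm{dist}_j(x,x')\le1/K$, assign $x$ to the earliest one. Otherwise, make $x$ a new level-$j$ representative, assign it to itself, and probe level $j$ at $(y^{(j)},z^{(j)})$.
2. If the probe of the assigned representative was blocked, stop and answer $\nabla f(x)-\sum_{i>j}A^i\nabla_x\varphi_i$.
3. If it was cleared, continue with level $j+1$. After level $m$, answer $\nabla f(x)$.

By Lemmas B.2 and B.3, this is an $\alpha$-oracle for every realization of $f$, and each answer is determined by the revealed information.

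### B.3 Proof of Theorem 4.2

We use the rescaled function $\hat f(x)=f(Dx)/(LD^2)$. By Lemma B.2 and (1), its gradient satisfies Assumption 2.1, and it is strongly convex with modulus $\mu/L\ge A^{-2}W^{-2(m-1)}>\epsilon$. Rescaling preserves relative errors, so we continue to describe queries in the coordinates of $f$.

Consider an algorithm with at most $N$ queries. After it stops, we process its output at level $m$ only, as in step 1 above. Suppose the assigned representative is blocked. By Lemmas B.2 and B.3, the gradient norm and the suboptimality of $\hat f$ at the output are then at least
$$\frac{\lambda A^mW^{-m}}{LD}\ge A^{-3}W^{-2(m-1)}\qquad\text{and}\qquad\frac{A^{m-1}}{LD^2}\ge A^{-4}W^{-2(m-1)},$$
respectively. Both exceed $\epsilon$ by (1). Thus the algorithm succeeds only if some probe at level $m$ is cleared.

Let $N_j$ be the number of level-$j$ representatives, and let $X_j$ be the total number of closings at level $j$. We bound these quantities in two steps.

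**Step 1: $\mathbb E X_j\le6\,\mathbb E N_j$.** All queries and all decisions of the oracle depend only on the algorithm's coins and on the revealed information. Conditionally on these, the unrevealed parameters are independent, each $\xi_{v,i}$ is uniform, and each $b_{v,i}$ is conditioned only on $b_{v,i}\ge c_{v,i}$. We distinguish three kinds of closings.

*First phase.* When a stage $i$ is closed, no $\xi_{v,i}$ with $v\in V$ has been revealed before. By (2), $\Theta_i(z)$ is uniform modulo $1$. So each closing is a hit with conditional probability at least $1/4$, and the first phase has at most $4$ closings in expectation.

*Second phase, counter below $\bar b$.* At the start of this phase there are at most $dn$ candidates of round $r$, all with ceiling at most $U^\star$. A negative answer with $c_{v,i}<\bar b$ lowers the ceiling by at least $64^{-r}/(64\bar b)\ge\rho$. So each such candidate is asked at most once, and it causes a closing with probability $1/(dn)$. This gives at most one closing per probe in expectation.

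*Second phase, counter at least $\bar b$.* Such a closing requires $b_{v,i}\ge\bar b$, and each pair $(v,i)$ causes at most one closing in the whole run. Charge it to the first probe whose set $V$ contained $v$. When that probe starts, nothing about $v$ has been revealed. So the expected charge per probe is at most
$$dT\big(1-\tfrac1{dn}\big)^{\bar b}\le dTe^{-dT}\le1.$$

These bounds hold conditionally on the history at the start of each probe. Summing over probes proves Step 1.

**Step 2: for $j<m$, the $N$ queries create at most $(N_j+X_j)/T$ representatives at level $j+1$.** Call two level-$j$ representatives adjacent if their addresses lie in a common cube. For a cleared representative $x'$, let $\Gamma(x')$ be the set of representatives within graph distance $T$ of it. Give each representative a weight equal to one plus the number of closings in its probe. The total weight is $N_j+X_j$.

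We claim that $\Gamma(x')$ has weight at least $T$. If $\Gamma(x')$ is not the whole connected component of $x'$, it has more than $T$ elements. Otherwise, note that a stage enters the set $S$ of a probe only by being closed there, or by being inherited from an earlier adjacent probe. Since $x'$ is cleared, each of the $T$ stages was closed somewhere in its component. This proves the claim.

A query $x$ that becomes a level-$(j+1)$ representative was assigned at level $j$ to a cleared representative $x'$. All level-$j$ addresses in $\Gamma(x')$ are within $\ell_\infty$ distance $T\ell+1/K\le1/4$ of $z^{(j)}(x)$. By (4), the level-$j$ addresses of distinct level-$(j+1)$ representatives are more than $1$ apart. So the corresponding sets $\Gamma(x')$ are disjoint, which proves Step 2.

**Conclusion.** The queries create at most $N$ representatives at level $1$, and the output adds at most one at level $m$. The two steps give
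$$\mathbb E N_m\le1+N(7/T)^{m-1}.$$
A cleared probe at level $m$ requires $X_m\ge T$. By Markov's inequality and Step 1, the success probability is at most
$$\frac{6\,\mathbb E N_m}T\le\frac6T+N\Big(\frac7T\Big)^m.$$
Since $T\ge28$, this is less than $1/2$ whenever $N<\frac14(T/7)^m$. The probability is an average over the random parameters. Hence for some fixed $\hat f$ and its oracle, the algorithm succeeds with probability less than $1/2$. ∎

## C Query Complexity: Missing Proofs

*Proof of Theorem 5.1.* We have $\gamma>1/(2m)$. For small $\epsilon$, the upper bound follows from Theorem 4.1 if $d\ge m$. It follows from Theorem 4.3 for the finitely many $d<m$.

For the lower bound, let $k=\min\{d,m\}$, $\zeta=1-2\gamma(m-1)>0$ and $c'=\zeta/(2C_0m)$. Suppose $d\le\epsilon^{-c'}$. Take $R=\lfloor c'\log_2(1/\epsilon)\rfloor$ and $n=\lfloor d/k\rfloor\ge d/(2m)$. For small $\epsilon$ we have $R\ge28$, and
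$$\epsilon^{2\gamma(k-1)}(d2^R)^{-C_0k}\ge\epsilon^{1-\zeta}\,\epsilon^{2c'C_0m}=\epsilon.$$
Theorem 4.2 with $k$ levels gives $\mathcal N\ge\frac14(nR/7)^k$, which is the claim for a suitable $c\le c'$. ∎

*Proof of Corollary 5.1.*

1. Sufficiency follows from Theorem 4.1 with any $m>1/(2\gamma)$. Conversely, suppose that for every $\gamma>0$ there are arbitrarily small $\epsilon$ with $\alpha(\epsilon)>\epsilon^\gamma$. Fix $m$, and take $d=m$ and $\gamma=1/(2m-1)$. Since $\mathcal N$ is nondecreasing in $\alpha$, Theorem 5.1 gives $\mathcal N=\Omega(\log^m(1/\epsilon))$ along these $\epsilon$. As $m$ is arbitrary, no polynomial bound holds.

2. Apply Theorem 4.2 with $m=d$, $n=1$ and $R=\lfloor\log_2(1/\epsilon)/(2C_0d)\rfloor$. Its hypotheses hold for small $\epsilon$. Tightness is Theorem 4.3.

3. Let $R=28$, $C_2=2+2C_0$ and $m=\lfloor\log(1/\epsilon)/(C_2\log d)\rfloor$. For small $\epsilon$, we have $d\ge2^R$ and $1\le m\le\sqrt d$, so $n=\lfloor d/m\rfloor\ge\sqrt d$. Moreover,
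$$\alpha^{2(m-1)}(d2^R)^{-C_0m}\ge d^{-C_2m}\ge\epsilon.$$
Theorem 4.2 gives $\mathcal N\ge\frac14(4\sqrt d)^m\ge d^{m/2}\ge\epsilon^{-1/(4C_2)}$. ∎
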